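# Entanglement-Enabled Communication without Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite classical channels attacked by a power-limited jammer who sees the transmitted words. The senders have no information about channel states. We determine by what factor entanglement can raise the jamming power that a system tolerates at positive rate.

For one sender who shares entanglement with the receiver and must be decoded uniquely with zero error, the optimal factor is $3/2$ over all *balanced* channels. This class contains every memoryless channel with adversarial erasures or substitutions. For unbalanced channels we prove the bound $3$. Between the two thresholds the classical capacity is zero, while the assisted capacity can be arbitrarily large. It is undecidable whether entanglement enables communication over a given channel at a given power.

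For $K$ senders who share entanglement only among themselves, and who all require a positive rate with vanishing error, the optimal factor is $K$. Any bipartite state that violates the CHSH inequality suffices to approach it on suitable channels.

## I. Introduction

Can entanglement make a useless classical communication system useful, and how far can its help extend? Nötzel [1] constructed a jammed multiple-access channel that carries information when its two senders use entangled modulators, and none when the modulators are classically correlated. In that construction the environment hands each sender one question of the CHSH game [2] at every channel use. The senders then cancel part of the noise by playing the game well.

Side information of this kind is also behind the strongest later results. Yao and Jafar activated the zero-error capacity of a point-to-point channel [3] and obtained unbounded gains on multiple-access channels [4], in both cases with channel states known causally to the senders. The activation in [5] is of a different type, since it sends quantum signals through the channel.

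For classical channels without side information, the known effects are more modest. Entanglement does not change the Shannon capacity of a memoryless point-to-point channel [6]. It can increase the zero-error capacity [7], [8], but it cannot make that capacity positive if it was zero [7]. Entangled senders can enlarge the rate regions of interference and multiple-access channels [9]–[11], on which communication was already possible. This leaves open whether side information is necessary for entanglement to *enable* communication.

We show that it is not. Once one capacity is zero and the other positive, their ratio says nothing further about the size of the effect. We therefore measure it by the *jamming threshold*, the supremum of the jamming powers that permit a positive rate. For classical codes this threshold is governed by the generalized Plotkin bound of Wang, Budkuley, Bogdanov and Jaggi [12] and its multiple-access version by Zhang [13].

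We consider two architectures.

1. *One sender, entangled with the receiver, zero error.* On every balanced channel the entangled threshold is at most $3/2$ times the classical one. There are balanced channels with classical threshold $2/3$ and entangled threshold arbitrarily close to $1$.
2. *$K$ entangled senders, an unassisted receiver, vanishing error.* This is the architecture of [1] with the environment removed. The threshold for serving all senders grows by a factor of at most $K$. There are channels on which it rises from at most $1/K$ to almost $1$.

In the first architecture we require zero error in order to keep the comparison fair. With vanishing error, a secret key shared with the receiver already overcomes the Plotkin bound [14], and entanglement supplies such a key. With zero error, classical correlations are of no use. In the second architecture the classical senders may share unlimited secret randomness. Like the channel of [1], our extremal channels are built for the purpose.

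**Remark 1.** A simple model shows the first effect. The channel of [7] transmits five messages per use without error, and six with entanglement. Let a jammer erase a fraction $\Lambda$ of its outputs. With entanglement, the parties can run a code over an alphabet of size six, so they have a positive rate for $\Lambda<5/6$. Without it, no six codewords are pairwise distinguishable at any one position, and Turán's theorem forces the rate to zero for $\Lambda>4/5$.

To widen this interval, one wants a channel with very few classical messages and very many assisted ones. A trace inequality shows that three assisted messages imply three classical ones. We construct channels with three classical messages and arbitrarily many assisted ones. These two facts give the constant $3/2$.

Several ingredients have predecessors. The trace of a third power is a standard tool for almost orthogonal vectors [15], [16]. Our construction is a Kochen–Specker set [17] with four bases, proved by a parity argument in the style of Mermin [18]. We amplify it by tensor products, following Alon and Szegedy [19]. The passage from bases to channels is due to [7], and the passage from games to channels follows [20], [21].

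## II. Notation and Definitions

All alphabets are finite and all Hilbert spaces are finite-dimensional. We write $[N]=\{1,\dots,N\}$. Logarithms have base $2$, $h$ is the binary entropy, and $\|A\|_2^2=\operatorname{tr}A^\dagger A$. For $q\ge2$ and $0\le\lambda<1-1/q$ put
$$
R_q(\lambda):=\log q-h(\lambda)-\lambda\log(q-1).
$$
Then $R_q(\lambda)>0$ and $R_q(\lambda)\ge(1-\lambda)\log q-1$. By the Gilbert–Varshamov bound, $[q]^n$ contains at least $2^{nR_q(\lambda)}$ words at pairwise Hamming distance greater than $n\lambda$.

**Definition 1 (Channel).** A channel is a cost function $c:\mathbf X\times\mathbf Y\to[0,\infty]$ such that every input has an output of cost zero. For words, $c(x,y):=\sum_{i=1}^nc(x_i,y_i)$. The jammer knows the code, the messages and the transmitted word $x$. Under the power constraint $\Lambda\in[0,\infty)$ he may choose any *admissible* output, meaning any $y\in\mathbf Y^n$ with $c(x,y)\le n\Lambda$. Two words are *confusable* if they have a common admissible output.

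For zero-error coding this includes every finite arbitrarily varying channel $w(y|x,s)$ with a state cost $l\geq0$ of minimum zero. One takes $c(x,y)=\min\{l(s):w(y|x,s)>0\}$.

**Definition 2 (Balanced channel).** For $a,b\in\mathbf X$ let
$$
d(a,b):=\tfrac12\min_{y\in\mathbf Y}\big(c(a,y)+c(b,y)\big),
$$
and extend $d$ additively to words. The channel is *balanced* if, whenever $d(a,b)<\infty$, there is a random output $Y_{ab}$ with
$$
\mathbb E\,c(a,Y_{ab})=\mathbb E\,c(b,Y_{ab})=d(a,b).
$$

Thus the least total cost of confusing two letters can be split evenly between them. A memoryless channel whose outputs the jammer may erase at unit cost is balanced. So is one whose outputs he may replace at unit cost: if $a$ and $b$ have no common output, mix a possible output of $a$ and one of $b$ with equal weights. The same mixture shows that every metric $c$ on $\mathbf X=\mathbf Y$ is balanced.

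**Definition 3 (Erasure type).** Let $\mathcal H$ be a family of subsets covering $\mathbf X$. The associated channel of *erasure type* has output alphabet $\mathcal H\cup\{\bot\}$. Its costs are $c(a,y)=0$ if $a\in y\in\mathcal H$, $c(a,\bot)=1$, and $\infty$ otherwise. Two letters *collide* if they lie in a common member of $\mathcal H$. In particular, each letter collides with itself.

Such a channel is balanced, with $d(a,b)=0$ for colliding letters and $d(a,b)=1$ otherwise. Two words are confusable exactly when $d(x,x')\le n\Lambda$.

**Definition 4 (One sender).** A *classical code* is a set of pairwise non-confusable words. In an *entanglement-assisted code*, the sender measures her part of a shared state depending on her message $u\in[N]$, and transmits the outcome $x$. The receiver measures his part depending on $y$. He must obtain $u$ with certainty for every possible $x$ and every admissible $y$.

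The capacities $C_c(\Lambda)$ and $C_e(\Lambda)$ are the values of $\limsup_n\frac1n\log N$ for the largest codes of the two kinds. The thresholds are
$$
\Lambda_c:=\sup\{\Lambda:C_c(\Lambda)>0\},\qquad \Lambda_e:=\sup\{\Lambda:C_e(\Lambda)>0\},
$$
with $\sup\emptyset=0$.

Shared randomness does not enlarge classical codes, since one can fix its value and select one possible word per message. By [7], an assisted code with $N$ messages exists if and only if there are a density operator $\rho$ and operators $\rho^u_x\ge0$ such that
$$
\sum_x\rho^u_x=\rho\quad\text{for all }u,\qquad
\rho^u_x\rho^{u'}_{x'}=0\quad\text{if }u\ne u'\text{ and }x,x'\text{ are confusable.}\tag{1}
$$
Here $\rho^u_x$ is the receiver's unnormalized conditional state.

**Definition 5 ($K$ senders).** Let $\mathbf X=\mathbf X_1\times\dots\times\mathbf X_K$. The messages $U_k\in[N_k]$ are independent and uniform. Sender $k$ produces a word in $\mathbf X_k^n$ from $U_k$ and her part of a shared resource. The resource is secret randomness in the classical case and a quantum state in the entangled case.

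The receiver applies a fixed decoding function. An error occurs if some admissible output is not decoded to $(U_1,\dots,U_K)$. The *symmetric capacity* is the supremum of the $R$ for which codes with all $N_k\ge2^{nR}$ have error probability tending to zero as $n\to\infty$. The thresholds $\Lambda^{\rm sym}_c$ and $\Lambda^{\rm sym}_e$ are the suprema of the powers at which it is positive.

Unlike [1], we do not pass to the convex hull of the achievable rates. A constrained jammer can concentrate his power on one part of a block, so time sharing has a cost [22].

## III. Results and Proof of Main Results

**Theorem 1 (One sender, zero error).** *The following are true.*

1. *Every balanced channel satisfies $\Lambda_c\le\Lambda_e\le\frac32\Lambda_c$. Every channel satisfies $\Lambda_c\le\Lambda_e\le3\Lambda_c$.*
2. *For every $M\ge4$ there is a channel $\mathcal N_M$ of erasure type with $\Lambda_c=\frac23$ and $\Lambda_e=1-\frac1M$. Hence the constant $\frac32$ is optimal. For $\frac23<\Lambda<1-\frac1M$ this channel has $C_c(\Lambda)=0<C_e(\Lambda)$, and*
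$$
(1-\Lambda)\log M-1\le C_e(\Lambda)\le(1-\Lambda)\log M .
$$
3. *No algorithm decides, given a channel of erasure type and a rational $\Lambda$, whether $C_c(\Lambda)=0<C_e(\Lambda)$.*

**Theorem 2 ($K$ senders, vanishing error).** *Let $K\ge2$.*

1. *Every channel satisfies $\Lambda^{\rm sym}_c\le\Lambda^{\rm sym}_e\le K\Lambda^{\rm sym}_c$.*
2. *Let $0<\delta<1$, and fix a bipartite state and measurements that win the CHSH game with probability $\omega>\frac34$. There is a channel with $\Lambda^{\rm sym}_c\le\frac1K$ and $\Lambda^{\rm sym}_e\ge1-\delta$. Its entangled codes use only common randomness and copies of this state shared by pairs of senders. Hence the constant $K$ is optimal.*

### A. One sender

The first auxiliary statement relates confusability to the distance $d$.

**Lemma 3.** *Suppose that $d$ is finite.*

1. *For every distribution $P$ on $\mathbf X$, we have $\Lambda_c\ge\sum_{a,b}P(a)P(b)d(a,b)$.*
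2. *Non-confusable words satisfy $d(x,x')>n\Lambda/2$. On a balanced channel they satisfy $d(x,x')>n\Lambda-\kappa$, where $\kappa$ depends only on the channel.*

The second limits what entanglement can do.

**Lemma 4.** *If there is an assisted code of length $n$ with three messages, then there are three pairwise non-confusable words of length $n$.*

These lemmas imply statement 1) of Theorem 1 as follows. Clearly $\Lambda_c\le\Lambda_e$. If $d(a,b)=\infty$ for some $a,b$, then $\{a,b\}^n$ is a classical code at every power, so $\Lambda_c=\infty$. We may therefore assume that $d$ is finite.

Let $C_e(\Lambda)>0$. Lemma 4 gives three pairwise non-confusable words for arbitrarily large $n$. On a balanced channel, their three distances sum to more than $3(n\Lambda-\kappa)$. At some position their letters $a_1,a_2,a_3$ therefore satisfy
$$
d(a_1,a_2)+d(a_1,a_3)+d(a_2,a_3)\ge3(\Lambda-\kappa/n).
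$$
Let $P$ be the empirical distribution of these letters. Lemma 3 gives $\Lambda_c\ge\frac29\cdot3(\Lambda-\kappa/n)$, and hence $\Lambda_c\ge\frac23\Lambda$. For a general channel, the same argument with $\Lambda/2$ in place of $\Lambda-\kappa/n$ gives $\Lambda_c\ge\Lambda/3$.

For the other two statements we need bounds for channels of erasure type.

**Lemma 5.** *Consider a channel of erasure type, and let $\alpha$ be the largest number of pairwise non-colliding letters.*

1. *$\Lambda_c=1-1/\alpha$. For $\Lambda>\Lambda_c$, every classical code has at most $\Lambda/(\Lambda-\Lambda_c)$ words.*
2. *Let $\beta^z_a\ge0$ for $z\in[q]$ and $a\in\mathbf X$. Suppose that $\sum_a\beta^z_a$ is a density operator independent of $z$, and that $\beta^z_a\beta^{z'}_b=0$ whenever $z\ne z'$ and $a,b$ collide. Then $C_e(\Lambda)\ge R_q(\Lambda)$ for $\Lambda<1-1/q$.*
3. *If an assisted code with $N$ messages exists, then there are operators $\sigma_a\ge0$ with $\|\sum_a\sigma_a\|_2=1$ and*
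$$
\sum_{a,b\ \mathrm{colliding}}\operatorname{tr}\sigma_a\sigma_b\le1-\Lambda\Big(1-\frac1N\Big).\tag{2}
$$
*The sum is over ordered pairs.*

The extremal channels come from the following configuration.

**Lemma 6.** *For every $M\ge4$ there are orthonormal bases $B_1,\dots,B_M$ of some $\mathbb R^D$ such that any four vectors taken from four different bases include an orthogonal pair. For $M=4$ one can take $D=64$. In general, $\log D=O(\log M)$.*

Define $\mathcal N_M$ as follows. Its inputs are the pairs $(m,v)$ with $v\in B_m$. The family $\mathcal H$ consists of all sets of inputs whose vectors are mutually orthogonal. In particular, each basis gives a member of $\mathcal H$.

Pairwise non-colliding letters have pairwise non-orthogonal vectors and belong to different bases. Thus $\alpha\le3$ by Lemma 6. The operators
$$
\beta^m_{(m,v)}=|v\rangle\langle v|/D,\qquad \beta^m_{(m',v)}=0\quad(m'\ne m)
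$$
satisfy the hypothesis of Lemma 5.2 with $q=M$. They describe a sender who measures half of a maximally entangled state in the basis $B_m$. Lemma 4, applied with $n=1$ and $\Lambda=0$, now gives $\alpha=3$. Hence $\Lambda_c=2/3$, and $C_e(\Lambda)\ge R_M(\Lambda)$ for $\Lambda<1-1/M$.

Conversely, let $S_m=\sum_{v\in B_m}\sigma_{(m,v)}$ in Lemma 5.3. The left side of (2) is at least
$$
\sum_m\|S_m\|_2^2\ge\frac1M\Big\|\sum_mS_m\Big\|_2^2=\frac1M.
$$
So $N$ is bounded when $\Lambda>1-1/M$, which gives $\Lambda_e=1-1/M$.

To bound the rate, let the jammer erase the first $\lfloor n\Lambda\rfloor$ positions and output the entire basis containing the input elsewhere. This defines a map $x\mapsto y(x)$ with at most $M^{n-\lfloor n\Lambda\rfloor}$ values. If $(F^y_u)_u$ are the decoding measurements, then
$$
N=\sum_y\sum_u\operatorname{tr}\Big(F^y_u\sum_{x:\,y(x)=y}\rho^u_x\Big)\le\sum_y\sum_u\operatorname{tr}F^y_u\rho\le M^{n-\lfloor n\Lambda\rfloor},
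$$
where $y$ ranges over these values. This proves statement 2).

For statement 3), consider a finite two-player game with $q$ questions in total, the question sets of the players being disjoint. Its channel of erasure type has the pairs (question, answer) as inputs. The family $\mathcal H$ contains, for each question, the set of all inputs with that question. It also contains every pair of inputs that forms a losing combination on a question pair of positive probability.

**Lemma 7.** *Let $\Lambda=1-1/q-10^{-3}q^{-6}$. The channel of the game has the following properties.*

1. *If the game has no perfect classical strategy, then $C_c(\Lambda)=0$.*
2. *If it has a perfect finite-dimensional quantum strategy, then $C_e(\Lambda)>0$.*
3. *If every finite-dimensional quantum strategy wins with probability at most $\frac12$, then $C_e(\Lambda)=0$.*

Ji, Natarajan, Vidick, Wright and Yuen [23] give a computable map from Turing machines to games with the following property. If the machine halts, the game has a perfect finite-dimensional strategy. Otherwise, every such strategy wins with probability at most $1/2$.

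Given a machine, search through the deterministic strategies of its game. If one is perfect, the machine halts. If none is, Lemma 7 shows that the machine halts exactly when $C_c(\Lambda)=0<C_e(\Lambda)$. This proves statement 3) and completes the proof of Theorem 1.

### B. Several senders

Entanglement among the senders does not help any one of them when the others have nothing to send.

**Lemma 8.** *Suppose that an entangled code of length $n$ has error probability at most $\frac12$ at power $\Lambda$. For each $k$ there are fixed words for the other senders, and at least $N_k/2$ words for sender $k$, such that the resulting joint inputs are pairwise non-confusable.*

Concatenate these $K$ classical codes, serving one sender in each block. The total length is $Kn$. A jammer of power $\Lambda/K$ can spend at most $n\Lambda$ on any block, so all messages are decoded without error. At any smaller power, padding handles all sufficiently large lengths not divisible by $K$. This proves statement 1) of Theorem 2.

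For statement 2) we construct a channel in which the senders' own code symbols serve as the questions of Bell tests.

**Definition 6 (Test channel).** Fix integers $Q\geq2$ and $T\geq1$. A *test* consists of two senders $k<l$, two labels $s_0<s_1$ in $[Q]$ for sender $k$, and two labels $t_0<t_1$ in $[Q]$ for sender $l$.

An input of sender $k$ consists of a label $q_k\in[Q]$ and one string in $\{0,1\}^T$ for every test involving her. A test *applies* if $q_k=s_i$ and $q_l=t_j$ for some $i,j\in\{0,1\}$. It is then *passed* if the two strings $a,b$ supplied for it satisfy $a_r\oplus b_r=i\cdot j$ for more than $3T/4$ indices $r$. A joint input is *valid* if every applicable test is passed.

The output alphabet is $[Q]^K\cup\{\bot\}$. For a valid input, the output $(q_1,\dots,q_K)$ has cost $0$, the erasure $\bot$ has cost $1$, and all other outputs have infinite cost. For an invalid input, every output has cost $0$.

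Entangled senders can choose their labels freely and still produce valid inputs.

**Lemma 9.** *If $K^2Q^2e^{-2T(\omega-3/4)^2}\le\varepsilon$, then the resources in statement 2) of Theorem 2 give a symmetric capacity of at least $R_Q(\Lambda+4\varepsilon)$ whenever $\Lambda+4\varepsilon<1-1/Q$.*

Classical senders can make each position useful to at most one of them, on average. Call two joint inputs *separated* if both are valid and their label vectors differ.

**Lemma 10.** *Let $X=(X_1,\dots,X_K)$ be a random input of the test channel with independent components. Let $X^{(k)}$ be obtained by replacing $X_k$ with an independent copy. Then*
$$
\sum_{k=1}^K\mathbb P\big(X\text{ and }X^{(k)}\text{ are separated}\big)\le1 .
$$

Choose $Q\ge2/\delta$, $\varepsilon=\delta/8$ and $T$ sufficiently large. Lemma 9 gives $\Lambda^{\rm sym}_e\ge1-\delta$.

Now take a classical code with error probability $e_n$. By averaging, we can fix all shared and private randomness without increasing $e_n$. Call a message tuple *good* if all its admissible outputs are decoded correctly. At least a fraction $1-e_n$ of the tuples are good, and distinct good tuples have non-confusable words.

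Two inputs that are not separated have a common output of cost zero. Two separated inputs have the common output $\bot$ of cost one. Non-confusable words are therefore separated at more than $n\Lambda$ positions.

Let $U$ be a uniform message tuple, and obtain $U^{(k)}$ by resampling its $k$th component. With probability at least $1-2e_n-1/N_k$, these tuples are distinct and both good. At each position, their inputs are distributed as in Lemma 10. Counting separated positions in expectation and summing over $k$ gives
$$
n\Lambda\sum_{k=1}^K\Big(1-2e_n-\frac1{N_k}\Big)\le n.\tag{3}
$$
If $e_n\to0$ and all $N_k\to\infty$, then $\Lambda\le1/K$. This proves Theorem 2.

## IV. Proofs of Auxiliary Statements

**Proof of Lemma 3.** Confusable words satisfy $d(x,x')\le n\Lambda$. Let $0\leq\Lambda<\sum_{a,b}P(a)P(b)d(a,b)$. By Hoeffding's inequality, two independent words with law $P^{\otimes n}$ are confusable with probability at most $2^{-\gamma n}$, for some $\gamma>0$. Among $N=\lfloor2^{\gamma n}\rfloor$ independent words, the expected number of confusable pairs is at most $N/2$. For some realization, deleting one word from each such pair leaves a code of size at least $N/2$. This proves 1).

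For 2), choose each $y_i$ to attain the minimum defining $d(x_i,x_i')$. Both $c(x,y)$ and $c(x',y)$ are at most $2d(x,x')$. So the words are confusable if $2d(x,x')\le n\Lambda$.

On a balanced channel, consider the $n_{ab}$ positions where $(x_i,x_i')=(a,b)$. Assign outputs to them so that each $y$ is used $n_{ab}\,\mathbb P(Y_{ab}=y)$ times, rounded up or down. Both total costs are then at most $d(x,x')+\kappa$, where $\kappa$ is $|\mathbf X|^2|\mathbf Y|$ times the largest finite cost. So the words are confusable if $d(x,x')+\kappa\le n\Lambda$. ∎

**Proof of Lemma 4.** By (1),
$$
0<\operatorname{tr}\rho^3=\sum_{x,x',x''}\operatorname{tr}\big(\rho^1_x\rho^2_{x'}\rho^3_{x''}\big).
$$
Choose a nonzero term. By cyclicity of the trace, the products $\rho^1_x\rho^2_{x'}$, $\rho^2_{x'}\rho^3_{x''}$ and $\rho^3_{x''}\rho^1_x$ are all nonzero. By (1), no two of $x,x',x''$ are confusable. ∎

**Proof of Lemma 5.** For 1), apply Lemma 3 to the uniform distribution on $\alpha$ pairwise non-colliding letters. This gives $\Lambda_c\ge1-1/\alpha$.

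Now take a classical code with $N$ words. At a fixed position, join two words if their letters do not collide. This graph has no clique of size $\alpha+1$, so by Turán's theorem it has at most $(1-1/\alpha)N^2/2$ edges. Summing over positions gives
$$
\binom N2n\Lambda\le n\Big(1-\frac1\alpha\Big)\frac{N^2}2 .
$$
For $\Lambda>1-1/\alpha$ this yields $N\le\Lambda/(\Lambda-1+1/\alpha)$, and 1) follows.

For 2), use as messages the words $z$ of a code in $[q]^n$ with minimum distance greater than $n\Lambda$. Put $\rho^z_x=\bigotimes_i\beta^{z_i}_{x_i}$. If $z\ne z'$ and $x,x'$ are confusable, there is a position where $z_i\ne z'_i$ and $x_i,x_i'$ collide. Hence $\rho^z_x\rho^{z'}_{x'}=0$, and (1) holds.

For 3), let $\sigma^u_{i,a}=\sum_{x:\,x_i=a}\rho^u_x/\|\rho\|_2$. Then
$$
\sum_i\sum_{a,b}d(a,b)\operatorname{tr}\sigma^u_{i,a}\sigma^{u'}_{i,b}
=\sum_{x,x'}d(x,x')\,\frac{\operatorname{tr}\rho^u_x\rho^{u'}_{x'}}{\operatorname{tr}\rho^2}.
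$$
The weights on the right are nonnegative and sum to one. For $u\ne u'$ they vanish on confusable pairs, so the expression is at least $n\Lambda$. For $u=u'$ it is nonnegative.

Average over $u$ and $u'$. For some position $i$, the operators $\sigma_a=\frac1N\sum_u\sigma^u_{i,a}$ satisfy
$$
\sum_{a,b}d(a,b)\operatorname{tr}\sigma_a\sigma_b\ge\Lambda(1-1/N).
$$
Since $\sum_a\sigma_a=\rho/\|\rho\|_2$, we have $\sum_{a,b}\operatorname{tr}\sigma_a\sigma_b=1$. Subtraction gives (2). ∎

**Proof of Lemma 6.** We first treat $M=4$. For $f:\mathbb F_2^3\to\mathbb F_2$ define
$$
\partial_jf(s)=f(s)+f(s+e_j),\qquad Lf=\partial_1f+\partial_2f+\partial_3f,
$$
where $e_j$ is the $j$th unit vector. Let $\mathcal F$ be the eight-element linear space spanned by
$$
s_1+s_2,\qquad s_2+s_3,\qquad g(s)=s_1s_2+s_1s_3+s_2s_3 .
$$
The operator $L$ annihilates the first two functions, and
$$
Lg=(s_2+s_3)+(s_1+s_3)+(s_1+s_2)=0.
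$$
So $Lf=0$ for all $f\in\mathcal F$.

Every nonzero $f\in\mathcal F$ takes each of its two values four times. This is clear if $f$ is linear. Otherwise, adding $(1,1,1)$ to $s$ changes the majority function $g$ and preserves the two linear generators, so it changes $f$.

Put $\mathcal F_1=\mathcal F_2=\mathcal F_3=\mathcal F$ and $\mathcal F_4=s_1+\mathcal F$. For each $m$, the eight vectors $(-1)^f$ with $f\in\mathcal F_m$ are mutually orthogonal. Moreover,
$$
Lf\equiv0\ \text{ on }\mathcal F_1,\mathcal F_2,\mathcal F_3,\qquad Lf\equiv1\ \text{ on }\mathcal F_4.\tag{4}
$$

Let $E$ be the six edges of the complete graph on $\{1,2,3,4\}$. We work in the $64$-dimensional space of real functions on $\mathbb F_2^E$. Let $I_m$ be the three edges at vertex $m$, in any fixed order, and let $J_m=E\setminus I_m$. For $\tau\in\mathbb F_2^{J_m}$ and $f\in\mathcal F_m$ define
$$
v_{m,\tau,f}(\xi)=\begin{cases}8^{-1/2}(-1)^{f(\xi|_{I_m})},&\xi|_{J_m}=\tau,\\[2pt]0,&\text{otherwise.}\end{cases}
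$$
For fixed $m$, these $64$ vectors form an orthonormal basis $A_m$.

Suppose that four vectors $v_m=v_{m,\tau_m,f_m}$ are pairwise non-orthogonal. Their supports intersect pairwise, so any two of the $\tau_m$ agree where both are defined. The sets $J_m$ cover $E$. Hence there is a unique $\xi\in\mathbb F_2^E$ with $\xi|_{J_m}=\tau_m$ for all $m$.

For an edge $e=\{m,m'\}$ we have $J_m\cup J_{m'}=E\setminus\{e\}$. The supports of $v_m$ and $v_{m'}$ therefore share exactly two points, namely $\xi$ and the point obtained by flipping its coordinate $e$. It follows that
$$
\langle v_m,v_{m'}\rangle=\pm\frac18\Big(1+(-1)^{\partial_ef_m(\xi|_{I_m})+\partial_ef_{m'}(\xi|_{I_{m'}})}\Big).
$$
Non-orthogonality forces the exponent to vanish modulo two for all six edges. The sum of these six exponents is $\sum_m(Lf_m)(\xi|_{I_m})$, which equals $1$ by (4). This contradiction proves the case $M=4$.

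For general $M$, choose $r=\lceil43\ln M\rceil$ independent uniformly random maps $\phi_j:[M]\to[4]$. Each is injective on a given four-element set with probability $3/32$. Since $\binom M4e^{-3r/32}<1$, there is a choice for which every four-element set is mapped injectively by some $\phi_j$. Put
$$
B_m=A_{\phi_1(m)}\otimes\dots\otimes A_{\phi_r(m)},\qquad D=64^r.
$$
Given four vectors from four different bases, take a $j$ for which $\phi_j$ is injective on their indices. Two of their $j$th tensor factors are orthogonal, and so are the corresponding product vectors. ∎

The proof of Lemma 7 is given in the Appendix.

**Proof of Lemma 8.** Let $W$ consist of the messages and transmitted words of all senders other than $k$. By no-signalling, $W$ is independent of $U_k$. Choose a value $w$ of positive probability for which the conditional error probability is at most $1/2$.

Given $W=w$, the message $U_k$ is still uniform. At least $N_k/2$ of its values therefore have a positive conditional probability of success. For each of them, select a word of sender $k$ for which success occurs. All admissible outputs of the resulting joint input are decoded to the corresponding message tuple. These tuples are distinct, so the joint inputs are pairwise non-confusable. ∎

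**Proof of Lemma 9.** We may assume that the CHSH game is won with probability $\omega$ on each question pair $(i,j)$. Indeed, using shared uniform bits $\mu,\nu$, the players can run their strategy on $(i\oplus\mu,j\oplus\nu)$. The first adds $i\nu$ to her answer, and the second adds $\mu j\oplus\mu\nu$ to his.

Each sender encodes her message into labels with a code in $[Q]^n$ of minimum distance greater than $n(\Lambda+4\varepsilon)$. At every position, each test is supplied with $T$ fresh copies of the resource. If her label is one of her two labels in a test, the sender plays $T$ rounds with the corresponding question and submits the answers. Otherwise she submits zeros.

At most $K^2Q^2$ tests apply at any position. By Hoeffding's inequality, the input there is invalid with probability at most $\varepsilon$. Given the messages, these events are independent across positions. With probability tending to one, at most $2\varepsilon n$ positions are invalid.

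In that event, the jammer can erase at most $n\Lambda$ valid positions and alter at most $2\varepsilon n$ further positions. The minimum distance exceeds $n\Lambda+2\cdot2\varepsilon n$. Minimum-distance decoding of each component on the unerased positions therefore recovers all messages. ∎

**Proof of Lemma 10.** Draw two independent copies $X_k^0,X_k^1$ of each $X_k$, and an independent uniform $b\in\{0,1\}^K$. Put $X^b=(X_1^{b_1},\dots,X_K^{b_K})$. The pair $(X^b,X^{b\oplus e_k})$ has the same law as $(X,X^{(k)})$.

Condition on all the letters $X_k^0,X_k^1$. Let $J$ be the set of senders whose two letters have different labels, and condition also on the bits $b_k$ with $k\notin J$. Let $V\subseteq\{0,1\}^J$ be the set of choices of the remaining bits for which $X^b$ is valid. Separation in direction $k$ requires $k\in J$, and it requires that both ends of the corresponding cube edge lie in $V$.

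Take $k<l$ in $J$ and consider the test formed by their two pairs of labels. It applies for all four values of $(b_k,b_l)$, and its outcome depends only on these two bits. In each of its $T$ rounds, at most three of the four CHSH equations hold, since their left sides sum to $0$ and their right sides to $1$. The test therefore fails for at least one value of $(b_k,b_l)$. Thus the projection of $V$ onto any two coordinates misses a pattern.

It follows that $V$ contains at most one cube edge in each direction $k$. Two such edges would differ in some coordinate $l\ne k$, and their endpoints would display all four patterns on $(k,l)$. The conditional sum of the separation probabilities is therefore at most
$$
|J|\cdot\frac{2}{2^{|J|}}\le1 .
$$
Averaging proves the lemma. ∎

## V. Conclusion

Against a power-limited jammer who sees the inputs, entanglement can enable communication over classical channels without side information at the senders. Its effect on the jamming threshold is bounded. The optimal factor is $3/2$ for zero-error transmission over balanced point-to-point channels. It is $K$ when $K$ senders must all reach an unassisted receiver with vanishing error.

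Our point-to-point codes use perfect entanglement, whereas the multiple-access codes tolerate any noise that leaves a CHSH violation. We have not determined the optimal factor for unbalanced point-to-point channels. Theorem 1 places it between $3/2$ and $3$.

## VI. Appendix

### A. On the relation of this work to [12]

The criterion of [12] describes positivity of the classical zero-error rate through completely positive joint distributions, that is, mixtures of distributions $P\otimes P$. For a balanced channel with finite $d$, the threshold is
$$
\Lambda_c=\max_P\sum_{a,b}P(a)P(b)d(a,b).\tag{5}
$$
One inequality is Lemma 3.1. For the other, apply the right side to the empirical distribution of each position of an $N$-word code. The average distance between distinct words is then at most $nN/(N-1)$ times that maximum, and Lemma 3.2 finishes the argument.

In Lemma 5.3, the matrices $P(a)P(b)$ are replaced by the completely positive semidefinite matrices $\operatorname{tr}\sigma_a\sigma_b$, whose role in entangled graph parameters was developed in [24]. The averaging is of the kind used to prove the Lovász bound for assisted codes [25]. Theorem 1 shows that assisted codes can exceed (5), and that the ratio has supremum $3/2$.

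### B. Proof of Lemma 7

Write $z$ for a question of either player, $s$ for a question of the first, and $t$ for a question of the second. Put $\eta=10^{-3}q^{-6}$, and note that $q\ge2$.

*Statement 1).* A set of $q$ pairwise non-colliding inputs assigns an answer to every question and never loses. If there is no perfect classical strategy, then $\alpha\le q-1$. Lemma 5.1 gives $\Lambda_c\le1-1/(q-1)<\Lambda$.

*Statement 2).* We use the construction of [21, Theorem 6]. We may assume that the perfect strategy uses a pure state. In its Schmidt basis, the answer probabilities are
$$
\operatorname{tr}\big(E^s_a\,S\,(F^t_b)^\top S\big),\tag{6}
$$
where $S$ is the diagonal matrix of Schmidt coefficients. Set
$$
\beta^s_{(s,a)}=\frac{S^{1/2}E^s_aS^{1/2}}{\operatorname{tr}S},\qquad
\beta^t_{(t,b)}=\frac{S^{1/2}(F^t_b)^\top S^{1/2}}{\operatorname{tr}S},
$$
and set all other operators to zero. Each family sums to $S/\operatorname{tr}S$. For a losing combination, (6) vanishes, so the two positive operators have product zero. Lemma 5.2 gives $C_e(\Lambda)>0$.

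*Statement 3).* Suppose that $C_e(\Lambda)>0$. Apply Lemma 5.3 to a code with $N\ge1/\eta$, so that the right side of (2) is at most $1/q+2\eta$. Put
$$
\sigma_z=\sum_a\sigma_{(z,a)},\qquad\sigma=\sum_z\sigma_z,\qquad\Delta_z=\sigma_z-\sigma/q .
$$
Let $\ell$ be the sum of $\operatorname{tr}\sigma_{(s,a)}\sigma_{(t,b)}$ over all losing combinations in $\mathcal H$. Since $\sum_z\|\sigma_z\|_2^2=1/q+\sum_z\|\Delta_z\|_2^2$, inequality (2) yields
$$
\sum_z\|\Delta_z\|_2^2+\ell\le2\eta .
$$

Define $R=\sigma/q+\sum_z|\Delta_z|$. Then $R\ge\sigma_z$ for every $z$, $\|R\|_2\ge1/q$, and
$$
\|R-\sigma_z\|_2\le\theta:=(q+1)\sqrt{2\eta}\le0.07\,q^{-2}.
$$
For each $z$, add $R-\sigma_z$ to the operator of one fixed answer. The resulting operators $\sigma'_{(z,a)}$ sum to $R$ over $a$. On the support of $R$, use the strategy
$$
S=\frac R{\|R\|_2},\qquad E^s_a=R^{-1/2}\sigma'_{(s,a)}R^{-1/2},\qquad (F^t_b)^\top=R^{-1/2}\sigma'_{(t,b)}R^{-1/2}.
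$$
By (6), its answer probabilities are $\operatorname{tr}\sigma'_{(s,a)}\sigma'_{(t,b)}/\|R\|_2^2$. Since $\|\sigma_z\|_2\le\|\sigma\|_2=1$, its losing probability on every question pair of positive probability is at most
$$
q^2(\ell+2\theta+\theta^2)<\tfrac12 .
$$
This contradicts the hypothesis of statement 3). ∎
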